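# On the admissibility of the Hájek and ratio estimators among all estimators of network causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hájek and ratio estimators are standard replacements for the Horvitz–Thompson estimator in network experiments. We ask whether any estimator, linear or not, has uniformly smaller mean squared error. Potential outcomes are arbitrary real numbers, and we condition on observing both exposure conditions. We give a semidefinite condition that implies admissibility among all estimators under any design. It depends on which pairs of potential outcomes can never be observed together.

Consider the $2\times2$ exposure model under a Bernoulli design with a common treatment probability. On every network without isolated units, the ratio estimator is admissible for every contrast, and the Hájek estimator is admissible for the direct effect. We prove a converse for networks that contain ten well-separated units and in which no unit's neighbors are covered by two other closed neighborhoods. There, the Hájek estimator of the additive interference effect is admissible exactly when the network is regular. For the total effect it is admissible exactly when the semidefinite condition holds. Networks with identical propensity scores can give opposite answers.

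On large bounded-degree networks of this kind, the loss can be of first order. Under a quantitative condition on the degrees, we construct an admissible estimator that is never worse than the Hájek estimator and is better by a constant factor for outcomes correlated with given covariates.

**Keywords and phrases:** causal inference; network interference; admissibility; Hájek estimator; ratio estimator; conflict graph.

## 1. Introduction, Summary and Related work

### *1.1. Motivation*

Under network interference, the experimenter rarely controls how many units receive each exposure. Karwa and Airoldi (2023) argue that this makes the Horvitz–Thompson (H-T) estimator inadmissible, and their recommended alternatives include the Hájek and ratio estimators. Their admissibility results have two restrictions: (a) the competitors are linear, and (b) all weights must exceed one. They identify the removal of these restrictions as a central open question.

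The Hájek estimator is widely used in network experiments (Aronow and Samii, 2017; Gao and Ding, 2023), so it matters whether it can be improved at no cost. We show that the answer cannot be read from its weights. It depends on the estimand and on the geometry of the network.

The reason is specific to causal inference. Some pairs of potential outcomes are never observed together, and interference creates many such pairs. A prior can correlate the two members of a pair without changing the distribution of any observable data. This changes what the observed outcomes predict about the missing ones. The Hájek estimator is admissible when these hidden correlations can be arranged to reproduce its weights.

### *1.2. Summary of contributions*

1. *Admissibility among all estimators:* We define a *certificate*, a $2n\times2n$ matrix satisfying linear and semidefinite constraints. Under any design and exposure model, a certificate with positive diagonal implies admissibility among all estimators (Theorem 3.1). The weights need not exceed one.
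2. *A converse:* Under Bernoulli designs, with a local nondegeneracy assumption and a size assumption, an estimator that has no certificate is dominated (Theorem 4.1). The dominating estimator is linear and is itself admissible among all estimators.
3. *The size of the improvement:* On large nondegenerate networks of bounded degree, we give conditions under which the Hájek estimator is dominated with a constant-factor gain (Theorem 5.1). For the additive interference effect, it suffices that the degree variance is bounded away from zero.

Table 1 gives the consequences for the four estimands studied by Karwa and Airoldi (2023).

*Table 1. Admissibility among all estimators in the $2\times2$ model, under a Bernoulli design with a common treatment probability and no isolated units. A star marks a statement that assumes the network conditions of Proposition 4.1.*

| Estimand | Ratio | Hájek |
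|---|---|---|
| Direct treatment effect | always | always |
| Additive interference effect | always | if and only if the network is regular* |
| Total treatment effect | always | if and only if a certificate exists* |
| Total interference effect | always | if a certificate with positive diagonal exists |

### *1.3. Related Work*

In survey sampling, Godambe and Joshi (1965) proved that the H-T estimator is admissible among unbiased estimators. Joshi (1965, 1966) proved that the sample mean and the classical ratio estimator are admissible among all estimators. In our notation, these two estimators have diagonal certificates. Joshi's passage from almost-everywhere admissibility to admissibility, by induction over hyperplanes, is the model for the induction in Lemma 3.1. We combine it with the method of Blyth (1951) and a logarithmic cutoff as in Brown and Hwang (1982). The separation argument that opens the proof of Theorem 4.1 is standard in linear estimation (LaMotte, 1982).

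Conflict graphs were introduced by Kandiros et al. (2024) to construct designs. Kandiros, Harshaw and Sävje (2026) use them to bound minimax rates, and Karwa and Airoldi (2026) use a related hypergraph. These papers concern worst-case risk. Our certificates resemble the Gram matrices of orthogonal representations of a graph (Lovász, 1979). Without interference, Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove that balanced complete randomization with the difference in means is admissible for binary outcomes. Aronow and Lopatto (2026) study admissibility among unbiased estimators for bounded outcomes.

Khan and Ugander (2023), Gao and Ding (2023) and Zhao (2026) reduce the variance of weighted estimators through normalization, regression and control variates. Their guarantees for estimated adjustments are asymptotic. The inequality in Theorem 5.1 holds at a fixed $n$ for all potential outcomes.

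## 2. Potential Outcomes and Self-normalized estimators

There are $n$ units on an undirected graph $G$. Unit $i$ has neighbors $N_i$ and closed neighborhood $N[i]=N_i\cup\{i\}$. An assignment $\mathbf z\in\{0,1\}^n$ places unit $i$ in a treatment–exposure condition $D_i$, which depends only on the treatments in $N[i]$. We observe $Y_i(D_i)$. The potential outcomes are arbitrary real numbers. For two conditions $d_1\ne d_0$, the estimand is

$$\theta=\frac1n\sum_i\{Y_i(d_1)-Y_i(d_0)\}.$$

In the *$2\times2$ model*, $D_i=(z_i,e_i)$, where $e_i=1$ if some neighbor of $i$ is treated and $e_i=0$ otherwise. The four estimands of Table 1 are:

- the direct treatment effect, $(1,0)$ against $(0,0)$;
- the additive interference effect, $(0,1)$ against $(0,0)$;
- the total treatment effect, $(1,1)$ against $(0,0)$;
- the total interference effect, $(1,1)$ against $(1,0)$.

A *Bernoulli design* treats units independently with probabilities $p_i\in(0,1)$. We write Bernoulli$(p)$ when all $p_i=p$.

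A *cell* is a pair $u=(i,d_a)$ with $a\in\{0,1\}$. The cells with condition $d_a$ form the *arm* $U_a$, and $U=U_1\cup U_0$. Let $I_u=\mathbf 1\{D_i=d_a\}$ and $\pi_u=\pi_i(d_a)=E[I_u]$. We assume $\pi_u>0$. The sample is $S(\mathbf z)=\{u:I_u=1\}$.

We treat the Hájek and ratio estimators together. For positive vectors $t,w\in\mathbb R^U$, put $T_a=\sum_{u\in U_a}t_u$ and $W_a=\sum_{u\in U_a}w_uI_u$. The *self-normalized estimator* of $\theta=t\cdot y$ is

$$\hat\theta=\sum_{a=0}^1\frac{T_a}{W_a}\sum_{u\in U_a}w_uI_u\,y_u. \tag{1}$$

In the following two cases, the sign is positive on $U_1$ and negative on $U_0$.

- The *Hájek estimator* $\hat\theta_J$ (Hájek, 1971) has $y_u=\pm Y_i(d_a)$, $t_u=1/n$ and $w_u=1/\pi_u$.
- The *ratio estimator* of Karwa and Airoldi (2023) has $y_u=\pm Y_i(d_a)/\pi_u$, $t_u=\pi_u/n$ and $w_u=1$.

The estimator (1) is defined on the set $\Omega$ of assignments that have positive probability and reveal a cell of each arm. We assume $\Omega\ne\emptyset$. For every estimator $\tilde\theta$ we put

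$$\mathrm{MSE}(\tilde\theta)=E[(\tilde\theta-\theta)^2\mid\Omega].$$

Propensity scores always refer to the original design.

**Definition 1** (Admissibility). *An estimator is any Borel function of the assignment and the observed outcomes. It is admissible among all estimators if no estimator has MSE at most as large for all potential outcomes and smaller for some. Admissibility among linear estimators restricts the competitors to $\sum_ib_i(\mathbf z)Y_i(D_i)$.*

Let $\mathbf e_u$ be a coordinate vector and $\mathbf 1_a$ the indicator of $U_a$. Put $V=\mathrm{span}(\mathbf 1_1,\mathbf 1_0)$. We call the vectors of $V^\perp$ *contrasts*, and write $\Pi$ for the orthogonal projection onto $V^\perp$. An estimator that is linear in $y_{S(\mathbf z)}$ has error $\epsilon(\mathbf z)\cdot y$ and risk matrix $E[\epsilon\epsilon^\top\mid\Omega]$. It is *exact on $V$* if every $\epsilon(\mathbf z)$ is a contrast. This holds for (1), where

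$$\epsilon_u(\mathbf z)=T_aw_uI_u/W_a-t_u,\qquad u\in U_a.$$

## 3. Admissibility among all estimators under any design

Two distinct cells $u,k$ *conflict* if $P(I_u=I_k=1)=0$. The two cells of one unit always conflict.

**Definition 2** (Certificate). *A certificate for $(t,w)$ is a symmetric matrix $\Gamma\in\mathbb R^{U\times U}$ such that, for some $\kappa_1,\kappa_0\ge0$ not both zero:*

1. *$\Gamma_{uu}=\kappa_a/w_u$ for $u\in U_a$, and $\Gamma_{uk}=0$ whenever $u\neq k$ do not conflict;*
2. *$\Gamma t\in V$;*
3. *$c^\top\Gamma c\ge0$ for every contrast $c$.*

*It is proper if $\kappa_1>0$ and $\kappa_0>0$.*

After the normalization $\kappa_1+\kappa_0=1$, finding a certificate is a semidefinite feasibility problem of order $2n$. For the Hájek estimator, the diagonal must be proportional to the propensity scores on each arm, and the row sums must be constant on each arm.

**Theorem 3.1.** *Consider any design and exposure model. If $(t,w)$ has a proper certificate, then $\hat\theta$ is admissible among all estimators. If it has any certificate, then $\hat\theta$ is admissible among linear estimators.*

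The proof treats $\Gamma$ as the covariance of a Gaussian prior whose two arm means are flat. This prior is improper and often singular, so a Bayes argument alone leaves exceptional sets. The next lemma removes them.

**Lemma 3.1.** *Consider a linear estimator that is exact on $V$, with errors $\epsilon(\mathbf z)$. Let $\Gamma$ be symmetric and positive semidefinite on $V^\perp$. Suppose that for each $\mathbf z\in\Omega$ and each nonzero contrast $c$ supported on $S(\mathbf z)$,*

$$c^\top\Gamma c>0\qquad\text{and}\qquad c^\top\Gamma\epsilon(\mathbf z)=0. \tag{2}$$

*Then the estimator is admissible among all estimators.*

Certificates can often be written down explicitly.

**Corollary 1** (Ratio estimator). *Suppose $\alpha_1\pi_i(d_1)+\alpha_0\pi_i(d_0)$ does not depend on $i$, for some nonzero $\alpha_1$ and $\alpha_0$. Then the ratio estimator is admissible among all estimators. Under a Bernoulli$(p)$ design, this holds for every contrast of the $2\times2$ model on every network without isolated units.*

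**Corollary 2** (Hájek estimator). *Let $\mu_a$ be the probability distribution on $U_a$ proportional to $\pi_u$. Suppose $\mu_1$ and $\mu_0$ have a coupling supported on conflicting pairs. Then $\hat\theta_J$ is admissible among all estimators. Under a Bernoulli$(p)$ design, this holds for every direct effect, $(1,e)$ against $(0,e)$, for any network and any exposure $e_i=f(z_{N_i})$ with positive propensity scores.*

Such a coupling also exists when the network is well connected.

**Corollary 3** (Expanders). *Consider the total treatment effect or the total interference effect in the $2\times2$ model, under any design. Let $\rho_a$ be the ratio of the largest to the smallest propensity score in $U_a$. Suppose $G$ has a regular spanning subgraph whose random-walk matrix has norm $\lambda$ on vectors that sum to zero. If $\lambda^2\rho_1\rho_0\le1$, then $\hat\theta_J$ is admissible among all estimators.*

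Lemma 3.1 also supplies admissible estimators when there is no certificate.

**Proposition 3.1.** *Consider any design, and a linear estimator that is exact on $V$ with risk matrix $\mathsf R$. For every $\eta>0$, there is a linear estimator, exact on $V$ and admissible among all estimators, whose risk matrix is at most $\mathsf R+\eta\Pi$ in the semidefinite order.*

## 4. A necessary and sufficient condition for Bernoulli designs

For the converse, the exposures of different units must vary separately, and the network must contain some distant units. Distances are graph distances, and are infinite between components.

**Assumption 1** (Local variation). *For distinct cells, $P(I_k=1\mid I_u=1)<1$. In addition, the following holds for some $r\ge1$. Let $u$ be a cell, let $j$ be a unit other than that of $u$, and let $d\ne d'$ be possible values of $D_j$ given $I_u=1$. Then some function $\psi$ of the treatments within distance $r$ of $j$ satisfies*

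$$E[\psi\mid I_u=1]=0,\qquad E[\psi I_l\mid I_u=1]=\mathbf 1\{l=(j,d)\}-\mathbf 1\{l=(j,d')\}\quad\text{for all }l\in U. \tag{3}$$

We call $\psi$ a *move* at $j$. Tilting the design by $\psi$ shifts probability between two conditions of $j$ and leaves the conditional propensity scores of the other units unchanged.

Let $W(j,d)\in\mathbb R^2$ be the contribution of unit $j$ to $(W_1,W_0)$ when $D_j=d$. Put $R=2r+6$.

**Assumption 2** (Size). *There are ten units, called anchors, at pairwise distance greater than $2R$. They form five pairs. For each pair, the differences $W(j,d)-W(j,d')$ span $\mathbb R^2$, where $j$ ranges over the pair and $d,d'$ over the possible values of $D_j$.*

**Theorem 4.1.** *Consider a Bernoulli design under Assumptions 1 and 2.*

1. *If $(t,w)$ has no certificate, then $\hat\theta$ is dominated by a linear estimator that is admissible among all estimators. The improvement is strict at every $y\notin V$. Hence $\hat\theta$ is admissible among linear estimators if and only if a certificate exists.*
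2. *Suppose no two cells of the same arm conflict, and $t_u/w_u$ is nonconstant on each arm. Then every certificate is proper. Hence $\hat\theta$ is admissible among all estimators if and only if a certificate exists.*

We now check the assumptions in the $2\times2$ model. Call $G$ *uncovered* if $N_j\not\subseteq N[i]\cup N[l]$ whenever $j\notin\{i,l\}$, where $i=l$ is allowed. For example, a graph with minimum degree at least three and girth at least five is uncovered.

**Proposition 4.1.** *Let $G$ be uncovered and contain ten units at pairwise distance greater than $32$. Under a Bernoulli design, Assumptions 1 and 2 hold with $r=5$ for each estimand in Table 1. Cells of different units conflict exactly when the units are adjacent and one cell is treated while the other is unexposed.*

If the degrees are bounded, the ten units exist once $n$ is large.

**Corollary 4.** *Consider a Bernoulli$(p)$ design on a network as in Proposition 4.1.*

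1. *For the additive interference effect, $\hat\theta_J$ is admissible among all estimators if and only if $G$ is regular.*
2. *For the total treatment effect, $\hat\theta_J$ is admissible among all estimators if and only if it has a certificate.*

*In both cases, admissibility among linear estimators is equivalent to admissibility among all estimators.*

**Remark 1.** The proof of part 1 also applies without interference. Under a Bernoulli design with five disjoint pairs of units whose treatment probabilities differ, $\hat\theta_J$ is inadmissible among linear estimators. Choose the $p_i$ so that $\max w_u/\min w_u<n/(n-1)$ on each arm. Then all weights $nw_u/W_a$ exceed one on $\Omega$, and the estimator has zero error on constant outcomes. So the sufficient condition in Lemma 5.1 of Karwa and Airoldi (2023) does not hold as stated. We do not use that lemma.

## 5. First-order improvements on the Hájek estimator

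Inadmissibility alone does not show that much is lost. The next theorem gives conditions under which the loss is a fixed fraction of the MSE.

Let $q_i=(1-p)^{|N_i|}$, with average $\bar q$. For a set $J$ of units, let $|\partial J|$ be the number of edges leaving $J$.

**Theorem 5.1.** *Fix $p\in(0,1)$, $\gamma>0$ and positive integers $\Delta,m$. There are $c>0$ and $n_0$, depending only on these numbers, with the following property. Consider the $2\times2$ model under a Bernoulli$(p)$ design, on an uncovered network with $n\ge n_0$ units and maximum degree at most $\Delta$. Suppose that either*

*(a) $\theta$ is the additive interference effect, and $\sum_i(q_i-\bar q)^2\ge\gamma n$; or*

*(b) $\theta$ is the total treatment effect, and $\sum_{i\in J}(\bar q-q_i)-|\partial J|\ge\gamma n$ for some set $J$.*

*Let $x_1,\dots,x_m$ be any contrasts with entries in $[-1,1]$. Then there is a linear estimator $\tilde\theta$, exact on $V$ and admissible among all estimators, such that for every $y\notin V$,*

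$$\mathrm{MSE}(\tilde\theta)\le\left(1-c\sum_{j=1}^m\frac{(x_j\cdot y)^2}{n\|\Pi y\|^2}\right)\mathrm{MSE}(\hat\theta_J). \tag{4}$$

The $x_j$ can be centered covariates. The $j$th term of the sum is then $\|x_j\|^2/n$ times the squared correlation between that covariate and the centered outcomes. Inequality (4) has no remainder term, so nothing is lost when the covariates are useless. Condition (b) describes a community of high-degree units with few edges to the rest of the network.

**Example** (Equal propensity scores, opposite answers). Take $p=1/20$ and the total treatment effect. Give half of the units degree $20$ and half degree $40$. These choices determine all propensity scores, and $\rho_1\rho_0=1+0.95^{-20}<5$.

For the first network, start from a $20$-regular graph with $\lambda^2\le1/5$. Such graphs exist for large $n$, because a random $20$-regular graph has $\lambda\le\sqrt{19}/10+o(1)$ with probability tending to one (Friedman, 2008). Add an edge-disjoint $20$-regular graph on half of the units. By Corollary 3, no estimator dominates $\hat\theta_J$.

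For the second network, take the disjoint union of a $20$-regular graph and a $40$-regular graph, of equal size and girth at least five. These exist for infinitely many $n$ (Erdős and Sachs, 1963). Condition (b) holds with $J$ the second part. So $\hat\theta_J$ is dominated, with a constant-factor gain.

## 6. Implications for Practitioners

*Direct effects:* Under a Bernoulli$(p)$ design, every modification of the Hájek estimator increases its MSE for some potential outcomes. This includes trimming the weights and adjusting for covariates, however unequal the propensity scores are. Such modifications must be justified by beliefs about the outcomes.

*Interference and total effects:* On the irregular networks of Corollary 4, the Hájek estimator of the additive interference effect can be improved without such beliefs. For the total effect, the answer can be found from the network before any outcome is collected.

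*Ranking estimators:* Admissibility does not imply a small MSE. For the additive interference effect, the ratio estimator is admissible even where the Hájek estimator is not. Yet it performed much worse in the Add Health simulations of Karwa and Airoldi (2023).

## 7. Discussion

We have related the admissibility of self-normalized estimators to the conflict graph. The sufficient condition holds for every design. The converse is proved only for Bernoulli designs under Assumptions 1 and 2. Complete randomization and nested neighborhoods create further relations among the exposure indicators, and may allow further priors.

Three other limits remain. First, when a certificate exists but no proper one does, we prove admissibility only among linear estimators. We have not excluded this case for the total interference effect. Second, the positive results use unrestricted real outcomes, whereas the dominance inequalities hold in particular for bounded and binary outcomes. Third, we have not optimized the constants in Theorem 5.1, and we do not claim that its estimator gives a useful gain at practical sample sizes.

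## Appendix A: Missing proofs from Section 3

### A.1. Proof of Lemma 3.1

Suppose a competitor has no larger MSE anywhere. Fix the potential outcomes outside $U$ at arbitrary values. The competitor then differs from our estimator by a Borel function $h_{\mathbf z}(y)$ that depends only on $y_{S(\mathbf z)}$, and

$$\sum_{\mathbf z\in\Omega}P(\mathbf z)\{h_{\mathbf z}(y)^2+2h_{\mathbf z}(y)\,\epsilon(\mathbf z)\cdot y\}\le0\quad\text{for all }y. \tag{5}$$

We show that every $h_{\mathbf z}$ vanishes identically.

*The prior.* Let $\Sigma=\Pi\Gamma\Pi$ and $\mathcal Y=V\oplus\mathrm{range}(\Sigma)$. A vector supported on $S(\mathbf z)$ and orthogonal to $\mathcal Y$ is a contrast $c$ with $c^\top\Gamma c=0$, so it is zero. Thus $\mathcal Y$ projects onto $\mathbb R^{S(\mathbf z)}$, and it suffices to prove $h_{\mathbf z}=0$ on $\mathcal Y$.

On $\mathcal Y$ define $|y|_*^2=y^\top\Sigma^+y$ and $\varphi(y)=\exp(-|y|_*^2/2)$, where $\Sigma^+$ is the pseudoinverse. The seminorm $|\cdot|_*$ has kernel $V$. Hence $|\epsilon(\mathbf z)\cdot y|\le C|y|_*$, and (5) gives $|h_{\mathbf z}(y)|\le C|y|_*$.

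Let $K_{\mathbf z}=\{y\in\mathcal Y:y_{S(\mathbf z)}=0\}$. Both arms are observed, so $K_{\mathbf z}\cap V=\{0\}$. On each fiber $y+K_{\mathbf z}$, the function $\varphi$ is therefore proportional to a Gaussian density. Its mean $\hat y$ minimizes $|\cdot|_*$ on the fiber. The map $y\mapsto y-\hat y$ is linear and vanishes on $V$.

The functional $y'\mapsto\hat y^\top\Sigma^+y'$ vanishes on $K_{\mathbf z}$ and on $V$. So on $\mathcal Y$ it equals $c\cdot y'$, for a contrast $c$ supported on $S(\mathbf z)$. Taking $y'=\Sigma\epsilon(\mathbf z)$ and using (2), we obtain

$$\epsilon(\mathbf z)\cdot\hat y=c^\top\Sigma\epsilon(\mathbf z)=0. \tag{6}$$

*Induction.* We claim that on every affine subspace $\mathcal A\subseteq\mathcal Y$, each $h_{\mathbf z}$ vanishes almost everywhere for the Lebesgue measure of $\mathcal A$. When $\mathcal A$ is a point, this proves the lemma. We use induction on the codimension of $\mathcal A$. Let $\mathcal A_0$ be its direction space.

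If $K_{\mathbf z}\not\subseteq\mathcal A_0$, then $\mathcal A+K_{\mathbf z}$ has smaller codimension, so $h_{\mathbf z}$ vanishes almost everywhere on it. Since $h_{\mathbf z}$ is invariant under translation by $K_{\mathbf z}$, Fubini's theorem gives the same conclusion on $\mathcal A$. This case does not occur in codimension zero.

It remains to treat the assignments with $K_{\mathbf z}\subseteq\mathcal A_0$. Let $\beta$ be a linear projection of $\mathcal Y$ onto $V\cap\mathcal A_0$. For $M\ge1$, define $\chi_M(b)=(1-M^{-1}\log^+|b|)_+$ on that space. Its dimension is at most two, so $\int|\nabla\chi_M|^2\le C/M$.

Put $\chi=\chi_M(\beta y)$ and $\hat\chi=\chi_M(\beta\hat y)$. The shift $\beta(y-\hat y)$ is constant along $V\cap\mathcal A_0$ and has length at most $C|y|_*$. So the integral of $(\chi-\hat\chi)^2$ along that space is at most $C|y|_*^2/M$. In the remaining directions of $\mathcal A$, the function $\varphi$ has Gaussian decay. Therefore

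$$\int_{\mathcal A}|y|_*^2\chi^2\varphi<\infty,\qquad\int_{\mathcal A}|y|_*^2(\chi-\hat\chi)^2\varphi\le C/M. \tag{7}$$

Both $h_{\mathbf z}$ and $\hat\chi$ are constant on fibers. By (6),

$$\int_{\mathcal A}h_{\mathbf z}\,(\epsilon(\mathbf z)\cdot y)\,\hat\chi^2\varphi=0,$$

and (7) shows that this integral converges absolutely.

Let $H_M=\sum_{\mathbf z}P(\mathbf z)\int_{\mathcal A}h_{\mathbf z}^2\chi^2\varphi$, which is finite. Integrate (5) against $\chi^2\varphi$ and subtract the zero integrals above. Since $|\chi^2-\hat\chi^2|\le2\chi|\chi-\hat\chi|+(\chi-\hat\chi)^2$, the Cauchy–Schwarz inequality and (7) give

$$H_M\le C\big(\sqrt{H_M/M}+1/M\big).$$

So $H_M\to0$. As $\chi$ increases to one, the claim follows. ∎

### A.2. Proof of Theorem 3.1

Cells in one sample do not conflict. So for $u\in S(\mathbf z)\cap U_a$,

$$(\Gamma\epsilon(\mathbf z))_u=\kappa_aT_a/W_a-(\Gamma t)_u,$$

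which does not depend on $u$. Thus every contrast $c$ supported on $S(\mathbf z)$ satisfies

$$c^\top\Gamma\epsilon(\mathbf z)=0,\qquad c^\top\Gamma c=\sum_a\kappa_a\sum_{u\in U_a}c_u^2/w_u. \tag{8}$$

If $\Gamma$ is proper, Lemma 3.1 applies.

For the second statement we may assume $\kappa_1>0=\kappa_0$. Consider a linear competitor that is never worse than $\hat\theta$. It has zero error whenever $y\in V$. So it ignores outcomes outside $U$ and equals $\hat\theta+b(\mathbf z)\cdot y$, where $b(\mathbf z)$ is a contrast supported on $S(\mathbf z)$. With expectations conditional on $\Omega$, the matrix

$$Q=E[bb^\top+b\epsilon^\top+\epsilon b^\top]$$

is negative semidefinite. By (8), $0\ge\mathrm{tr}(\Pi\Gamma\Pi Q)=\kappa_1\sum_{u\in U_1}E[b_u^2]/w_u$. So $b=0$ on $U_1$.

It follows that $Q_{kk}=0$ for $k\in U_1$, and hence that these rows of $Q$ vanish. For $k=(i,d_1)$ and $u=(i,d_0)$, we get $0=Q_{ku}=-t_kE[b_u]$. Therefore

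$$\sum_{u\in U_0}\frac{E[b_u\epsilon_u]}{w_u}=E\Big[\frac{T_0}{W_0}\sum_{u\in U_0}b_u\Big]-\sum_{u\in U_0}\frac{t_u}{w_u}E[b_u]=0.$$

Thus $0\ge\sum_{U_0}Q_{uu}/w_u=\sum_{U_0}E[b_u^2]/w_u$, and $b=0$. ∎

### A.3. Proofs of Corollaries 1–3

*Corollary 1.* Let $v_i=\alpha_1\mathbf e_{(i,d_1)}+\alpha_0\mathbf e_{(i,d_0)}$. Since $v_i\cdot t$ does not depend on $i$, the matrix $\sum_iv_iv_i^\top$ is a proper certificate. In the $2\times2$ model, the propensity scores of $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ are

$$p(1-q_i),\qquad pq_i,\qquad(1-p)(1-q_i),\qquad(1-p)q_i, \tag{9}$$

where $q_i=(1-p)^{|N_i|}$. Each is affine in $q_i$ with nonzero slope, so any two satisfy the hypothesis. ∎

*Corollary 2.* If $\mu$ is the coupling, then $\Gamma=\sum\mu_{uk}(\mathbf e_u-\mathbf e_k)(\mathbf e_u-\mathbf e_k)^\top$ is a proper certificate with $\Gamma t=0$. For a direct effect, $\pi_i(1,e)/\pi_i(0,e)=p/(1-p)$. So we can couple the two cells of each unit. ∎

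*Corollary 3.* The cells $(i,d_1)$ and $(j,d_0)$ conflict when $i$ and $j$ are adjacent. Regard $\mu_1$ and $\mu_0$ as distributions on units. For a set $J$, let $J'$ consist of the units with no neighbor in $J$ in the subgraph. By the weighted form of Hall's theorem, a coupling along the edges exists if $\mu_1(J)+\mu_0(J')\le1$ for all $J$.

The random-walk bilinear form vanishes on the indicators of $J$ and $J'$. Splitting each indicator into its mean and its centered part gives

$$|J||J'|\le\lambda^2(n-|J|)(n-|J'|).$$

Hence $\mu_1(J)\mu_0(J')\le\lambda^2\rho_1\rho_0\{1-\mu_1(J)\}\{1-\mu_0(J')\}$. When $\lambda^2\rho_1\rho_0\le1$, this implies the required inequality. ∎

### A.4. Proof of Proposition 3.1

All matrices here act on $V^\perp$. For $\Sigma\succ0$, let $f(\Sigma)$ be the minimum of $E[\epsilon^\top\Sigma\epsilon\mid\Omega]$ over linear estimators that are exact on $V$. This is a strictly convex quadratic problem for each $\mathbf z$. Its solution is unique and smooth in $\Sigma$. Its normal equations give (2) with $\Gamma=\Sigma$, so the solution is admissible by Lemma 3.1.

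Let $\mathsf R_\Sigma$ be its risk matrix. By the envelope theorem, $\nabla f(\Sigma)=\mathsf R_\Sigma$. Since $f(\Sigma)\le\mathrm{tr}(\Sigma\mathsf R)$,

$$f(\Sigma)-\mathrm{tr}\{\Sigma(\mathsf R+\eta\Pi)\}+\log\det\Sigma\le-\eta\,\mathrm{tr}\,\Sigma+\log\det\Sigma.$$

The right side has compact upper level sets in the positive definite cone. So the left side attains a maximum. At that point $\mathsf R_\Sigma=\mathsf R+\eta\Pi-\Sigma^{-1}$. ∎

## Appendix B: Missing proofs from Section 4

Call two units, or their cells, *far* if the distance between them exceeds $R$. Each unit is far from all but at most one anchor. Call a cell $k$ *free for* $u$ if $k\ne u$ and the two do not conflict. Far cells are free for each other. Let $\mathcal B(j,r)$ be the ball of radius $r$ about $j$.

### B.1. Proof of Theorem 4.1

We first determine the linear relations among the errors when two far cells are observed.

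**Lemma B.1.** *Let $u,v$ be far cells of one arm. Suppose $s\cdot\epsilon(\mathbf z)=0$ for all $\mathbf z\in\Omega$ with $I_u=I_v=1$. Then some $\tilde s\in s+V$ satisfies*

$$\tilde s\cdot t=0,\qquad w_u\tilde s_u+w_v\tilde s_v=0,\qquad\tilde s_k=0\ \text{ for every $k$ free for both $u$ and $v$}.$$

*Proof.* Since $\epsilon\perp V$, we may assume $s\cdot t=0$. Put $L_a=T_a\sum_{k\in U_a}w_ks_kI_k$. On the event $I_u=I_v=1$,

$$L_1W_0+L_0W_1=0. \tag{10}$$

This includes assignments outside $\Omega$, because $L_a=W_a=0$ for an empty arm. Write $X=(L_1,L_0,W_1,W_0)$ and

$$\langle X,X'\rangle=L_1W_0'+L_0W_1'+L_1'W_0+L_0'W_1.$$

Let $E'$ denote expectation given $I_u=I_v=1$. Let $i_u,i_v$ be the units of $u,v$.

*Moves remain valid under $E'$.* Any other unit $j$ is at distance greater than $r+3$ from one of $i_u,i_v$, say $i_v$. Use the moves at $j$ that Assumption 1 gives for $u$. If the closed neighborhood of the unit of $l$ misses $N[i_v]$, then $(\psi,I_u,I_l)$ is independent of $I_v$. Otherwise $l$ is not a cell of $j$, and $(I_l,I_v)$ is independent of $(\psi,I_u)$. In both cases (3) holds under $E'$.

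*Far moves are orthogonal.* Let $\psi$ be such a move at $j$. Let $\psi'$ be a move at a unit $j'$ that is far from $j$, $i_u$ and $i_v$. The two sets

$$\mathcal B(j,r)\cup N[i_u]\cup N[i_v]\qquad\text{and}\qquad\mathcal B(j',r)$$

are at distance greater than six. For all cells $k,l$,

$$E'[\psi\psi'I_kI_l]=E'[\psi I_k]E'[\psi'I_l]+E'[\psi I_l]E'[\psi'I_k].$$

Indeed, both sides vanish unless one of the two closed neighborhoods meets the first set and the other meets the second. In that case the expectation factors. Multiplying (10) by $\psi\psi'$ now gives

$$\langle E'[\psi X],E'[\psi'X]\rangle=0. \tag{11}$$

*Using the anchors.* At least three anchor pairs are far from both $u$ and $v$. For pair $g\in\{1,2,3\}$, Assumption 2 gives two moves whose vectors $E'[\psi X]$ have linearly independent $W$-parts. These vectors span a plane

$$(L_0,L_1)^\top=M_g(W_1,W_0)^\top.$$

By (11), $M_g+M_h^\top=0$ whenever $g\ne h$. So the three matrices are equal and antisymmetric. The common plane has the form $L_1=\alpha W_1$, $L_0=-\alpha W_0$.

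Replace $s$ by $\tilde s=s-\alpha(\mathbf 1_1/T_1-\mathbf 1_0/T_0)$. This preserves $s\cdot t=0$ and (10), and the plane becomes $L_1=L_0=0$.

Every unit $j$ is far from one of the three pairs. By (11), every move at $j$ therefore has $E'[\psi L_1]=E'[\psi L_0]=0$. Let $k=(j,d_a)$ be free for $u$ and $v$. Assumption 1 gives a move between $d_a$ and another condition of $j$. For this move, $E'[\psi L_a]=T_aw_k\tilde s_k$. Hence $\tilde s_k=0$.

Finally, let $U_a$ contain $u$ and $v$. Equation (10) now reads $(w_u\tilde s_u+w_v\tilde s_v)W_{1-a}=0$. Since $W_{1-a}>0$ with positive conditional probability, the lemma follows. ∎

*Proof of part 1.* Let $b(\mathbf z)$ range over all families of contrasts supported on $S(\mathbf z)$. The matrices $E[b\epsilon^\top+\epsilon b^\top\mid\Omega]$ form a linear space of quadratic forms on $V^\perp$.

Suppose one of them is negative definite. For small $\eta>0$, the estimator $\hat\theta+\eta\,b\cdot y$ lowers the risk matrix by at least a positive multiple of $\Pi$. Proposition 3.1 then gives the required admissible estimator.

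Otherwise, the separation theorem gives a nonzero positive semidefinite matrix $\Sigma=\Pi\Sigma\Pi$ that is orthogonal to this space. We show that a certificate then exists. Taking $b=\mathbf e_u-\mathbf e_v$ at a single assignment gives

$$(\mathbf e_u-\mathbf e_v)^\top\Sigma\,\epsilon(\mathbf z)=0\quad\text{whenever $u,v\in S(\mathbf z)$ lie in one arm}. \tag{12}$$

Apply Lemma B.1 to $s=\Sigma(\mathbf e_u-\mathbf e_v)$, for far cells $u,v$ of one arm. It shows that $\Sigma_{uk}-\Sigma_{vk}$ has a single value $c_a(u,v)$ over the cells $k\in U_a$ that are free for both.

The same holds for any $u,v$ in one arm. To compare two cells $k,k'$, pass through a cell $v'$ that is far from $u,v,k,k'$. Choosing $k$ far from three given cells shows that $c_a(u,v)+c_a(v,v')=c_a(u,v')$. Hence $c_a(u,v)=f_a(u)-f_a(v)$ for some $f_a\in\mathbb R^U$.

Consider the symmetric matrix

$$\Sigma'=\Sigma-\sum_a(f_a\mathbf 1_a^\top+\mathbf 1_af_a^\top).$$

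On free pairs $(u,k)$, its entry is unchanged when either index is replaced within its arm, provided the pair remains free. Two free pairs $(u,k)$ and $(u',k')$ in one block are connected through $(v,k)$ and $(v,k')$, with $v$ far from $k$ and $k'$. So $\Sigma'$ is constant on the free pairs of each block.

Subtract these block constants and call the result $\Gamma$. It vanishes on free pairs. It agrees with $\Sigma$ as a form on $V^\perp$, and $(\Gamma-\Sigma)c\in V$ for every contrast $c$. So (12) holds for $\Gamma$.

Apply Lemma B.1 again, to $s=\Gamma(\mathbf e_u-\mathbf e_v)$ with $u,v$ far. This vector already vanishes on the cells free for both, and there are such cells in each arm. Hence $\tilde s=s$, which gives

$$(\Gamma t)_u=(\Gamma t)_v,\qquad w_u\Gamma_{uu}=w_v\Gamma_{vv}.$$

Passing through an anchor extends both equalities to all $u,v$ in one arm. So $\Gamma t\in V$ and $\Gamma_{uu}=\kappa_a/w_u$ on $U_a$.

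For far $u,v\in U_a$, the form $\Sigma$ takes the value $\kappa_a(w_u^{-1}+w_v^{-1})$ at $\mathbf e_u-\mathbf e_v$. Thus $\kappa_a\ge0$. These differences span $V^\perp$, so $\kappa_1=\kappa_0=0$ would force $\Sigma=0$. Therefore $\Gamma$ is a certificate. The stated equivalence follows from Theorem 3.1.

*Proof of part 2.* Suppose a certificate has $\kappa_0=0$. Then $\Gamma$ vanishes on $U_0\times U_0$. For $u,v\in U_0$, the contrast $\mathbf e_u-\mathbf e_v$ is null for a semidefinite form. Hence

$$(\mathbf e_u-\mathbf e_v)^\top\Gamma(\mathbf e_k-\mathbf e_l)=0\qquad\text{for all }k,l\in U_1.$$

Choose $v$ and $l$ far from $u$, from $k$ and from each other. This gives $\Gamma_{uk}=0$, so $\Gamma$ is diagonal. Then $\Gamma t\in V$ makes $\kappa_1t_k/w_k$ constant on $U_1$, a contradiction. The case $\kappa_1=0$ is symmetric. ∎

### B.2. Proof of Proposition 4.1

Fix a cell $u$ of unit $i$, and a unit $j\ne i$. We prescribe treatments on a set $F\subseteq N[i]$ so as to force $I_u=1$. If $u$ is unexposed, take $F=N[i]$. If $u$ is exposed, take $F=\{i,i'\}$, where $i'\in N_i\setminus N[j]$ is treated.

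Let $K=\mathcal B(j,3)$, enlarged by $N[i]$ if the two sets meet. Then $K\subseteq\mathcal B(j,5)$. Given $I_u=1$, the treatments in $K$ are independent of the rest.

For a nonempty $M\subseteq N[j]\setminus F$, define a signed measure $\nu_M$ on assignments of $K$. For each $A\subseteq M$, it gives mass $(-1)^{|M\setminus A|}$ to the assignment that follows the prescription on $F$, puts $A$ in control, and treats all other units of $K$. Its total mass is zero. Its density with respect to the conditional design on $K$ is a function $\psi$ with $E[\psi\mid I_u=1]=0$.

We use $M=N_j\setminus F$, $M=N[j]\setminus F$ and, if $j\notin F$, $M=\{j\}$. Each of these measures annihilates the indicators of every unit $l\ne j$.

- The first two sets contain a unit outside $N[l]$, because $G$ is uncovered. So the alternating sum vanishes.
- For $M=\{j\}$, the condition of $i$ does not change. Every other neighbor $l$ of $j$ has a neighbor outside $N[i]\cup N[j]$. That neighbor lies in $K$ and is treated, so $D_l$ does not change either.

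Write $\bar z_A=\prod_{l\in A}(1-z_l)$. The four condition indicators of $j$ span the same space as $1$, $\bar z_{\{j\}}$, $\bar z_{N_j}$ and $\bar z_{N[j]}$. If $A\subseteq N[j]$ contains no unit prescribed as treated, then $\int\bar z_A\,d\nu_M=\mathbf 1\{A\setminus F=M\}$. There are three cases.

1. *$j\notin F$, and no neighbor of $j$ is prescribed as treated.* The three measures are dual to the three nonconstant monomials. All four conditions are possible, and linear combinations give all moves.
2. *$j\notin F$, and some neighbor of $j$ is prescribed as treated.* That neighbor must be $i$. The possible conditions are $(1,1)$ and $(0,1)$, and $\nu_{\{j\}}$ gives the move.
3. *$j\in F$.* Then $j\in N_i$ and $u$ is unexposed. If $i$ is in control, the possible conditions are $(0,0)$ and $(0,1)$, and $\nu_{N_j\setminus F}$ gives the move. If $i$ is treated, then $D_j=(0,1)$.

The only forced condition is $(0,1)$, next to a unit in condition $(1,0)$. No estimand in Table 1 uses both conditions. This proves Assumption 1 and the description of the conflicts. Each unit can take all four conditions, so Assumption 2 holds as well. ∎

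If the degrees are at most $\Delta$ and the design is Bernoulli$(p)$, these moves are bounded by a constant depending only on $p$ and $\Delta$.

### B.3. Proof of Corollary 4 and Remark 1

If $G$ is regular, the identity matrix is a proper certificate for both estimands. Suppose $G$ is not regular.

For the total effect, no two cells of one arm conflict, and the scores (9) are nonconstant. So part 2 of Theorem 4.1 applies.

For the additive interference effect, only the two cells of one unit conflict. Subtracting their row sums in a certificate shows that $\kappa_1\pi_i(d_1)-\kappa_0\pi_i(d_0)$ is constant. The sum $\pi_i(d_1)+\pi_i(d_0)$ is also constant. Hence $(\kappa_1+\kappa_0)\pi_i(d_1)$ is constant, which is false. So there is no certificate.

Without interference the same calculation applies. The moves are $\pm\{z_j/p_j-(1-z_j)/(1-p_j)\}$. The vectors $(1/p_j,-1/(1-p_j))$ of two units with different probabilities span $\mathbb R^2$, which gives Assumption 2. ∎

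## Appendix C: Missing proofs from Section 5

We prove Theorem 5.1. All constants depend only on $(p,\gamma,\Delta,m)$. A vector is *bounded* if its entries are $O(1)$. Expectations refer to the unconditioned design. By Proposition 4.1, all conflicts join opposite arms.

### C.1. An obstruction to certificates

For $g\in\mathbb R^U$, put $b_u=\sum_k|g_u+g_k|$, where $k$ ranges over the cells that conflict with $u$. We claim that some contrast $g$ with entries in $[-1,1]$ satisfies

$$\gamma_a:=\frac{\sum_{u\in U_a}\pi_u(2g_u-b_u)}{\sum_{u\in U_a}\pi_u}\ \ge\ \gamma':=2\gamma\min(p,1-p),\qquad a=0,1. \tag{13}$$

In case (a), take $g_{(i,d_1)}=-g_{(i,d_0)}=\bar q-q_i$. Then $b=0$. By (9), both numerators equal $2(1-p)\sum_i(q_i-\bar q)^2$.

In case (b), take $g_{(i,d_1)}=-g_{(i,d_0)}=\mathbf 1\{i\in J\}-|J|/n$. Then $b_u$ counts the edges of $\partial J$ at the unit of $u$. By (9), the two numerators are at least $2p$ and $2(1-p)$ times $\sum_{i\in J}(\bar q-q_i)-|\partial J|$.

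The denominators are at most $n$, so (13) follows.

### C.2. Perturbations and moment bounds

All our estimators are linear and exact on $V$. So we may take $y\in V^\perp$ with $\|y\|=1$. Put

$$\xi_u=w_uI_u-1,\qquad\delta_a=\frac1n\sum_{u\in U_a}\xi_u,\qquad\omega_a=1+\delta_a,\qquad A_a=\sum_{u\in U_a}\xi_uy_u.$$

Let $A=A_1+A_0$ and $\tilde A=\omega_0A_1+\omega_1A_0$. The $\omega_a$ are bounded. On $\Omega$ we have $n(\hat\theta_J-\theta)=\tilde A/(\omega_1\omega_0)$. Outside $\Omega$, both $\tilde A$ and $\omega_1\omega_0$ vanish.

For functions $f_u(\mathbf z)$, define

$$h=\sum_a\sum_{u\in U_a}(1+\xi_u)f_u\,(\omega_ay_u-A_a/n). \tag{14}$$

The last factor is $\omega_a$ times the deviation of $y_u$ from the Hájek mean of its arm. So $h$ is an observable linear statistic that is unchanged by adding an element of $V$ to $y$. The estimator $\hat\theta_\eta=\hat\theta_J+\eta\,\omega_1\omega_0h/n$ satisfies

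$$n^2P(\Omega)\{\mathrm{MSE}(\hat\theta_\eta)-\mathrm{MSE}(\hat\theta_J)\}\le2\eta E[h\tilde A]+C\eta^2E[h^2]. \tag{15}$$

Call a random variable indexed by a cell *local* if it is bounded and depends only on treatments within a bounded distance of that cell. Let the $\phi_u$ be local with mean zero. We call $n^{-1}\sum_u\phi_u$ an *average*, and $\sum_uy_u\phi_u$ a *$y$-sum*.

Since the degrees are bounded, each such sum splits into $O(1)$ sums of independent variables. So, in every fixed $L^k$ norm, an average is $O(n^{-1/2})$ and a $y$-sum is $O(1)$. A joint cumulant of local variables vanishes unless their cells lie within a bounded distance of one another. For averages $\zeta,\zeta'$ and $y$-sums $B,B'$, it follows that

$$\begin{gathered}E[\zeta B]=x\cdot y/n\ \text{ for a bounded vector $x$ not depending on $y$},\\ E[\zeta BB']=O(n^{-1}),\qquad E[\zeta\zeta'B]=O(n^{-3/2}),\\ E[\zeta\zeta'BB']=E[\zeta\zeta']E[BB']+E[\zeta B]E[\zeta'B']+E[\zeta B']E[\zeta'B]+O(n^{-2}).\end{gathered} \tag{16}$$

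Write $s_x=x\cdot y/\sqrt n$. Call a term *negligible* if its absolute value is at most

$$Cn^{-1/2}\Big(n^{-1}+\sum_{x\in\mathcal X}s_x^2\Big),$$

for a family $\mathcal X$ of $O(1)$ bounded vectors that does not depend on $y$. Terms of order $n^{-3/2}$, $|s_x|/n$ or $|s_xs_{x'}|/n$ are negligible. We will use the expansion

$$\omega_a\tilde A=A+(\delta_aA+\delta_0A_1+\delta_1A_0)+\delta_a(\delta_0A_1+\delta_1A_0). \tag{17}$$

### C.3. Three kinds of perturbation

Let $x$ be a bounded contrast supported on $U_a$, and let $\zeta$ be an average. With $f_u=x_u\zeta$, formula (14) becomes

$$h=\zeta\{\omega_a(x\cdot y+B)-\Xi A_a\},\qquad B=\sum_ux_u\xi_uy_u,\quad\Xi=\frac1n\sum_ux_u\xi_u.$$

Thus $E[h^2]\le C(s_x^2+n^{-1})$. By (16), (17) and Hölder's inequality,

$$\begin{aligned}E[h\tilde A]={}&(x\cdot y)E[\zeta A]+E[\zeta BA]+E[\zeta\delta_a]E[BA]\\&+E[\zeta\delta_0]E[BA_1]+E[\zeta\delta_1]E[BA_0]-E[\zeta\Xi]E[A_aA]+\text{remainder}.\end{aligned} \tag{18}$$

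The remainder is negligible. All terms after the first, including the remainder, are $O(n^{-1})$.

There are local variables $\phi_k$ with $E[\phi_k]=0$ and $E[\phi_k\xi_l]=\mathbf 1\{k=l\}$. To construct them, use case 1 of Appendix B.2 with nothing prescribed. Move the unit of $k$ from a condition outside $\{d_1,d_0\}$ into the condition of $k$, and divide by $w_k$.

*First kind: covariate adjustment.* Take $\zeta=-n^{-1}\sum_kx_k\phi_k$. Then $E[\zeta A]=-x\cdot y/n$, so

$$E[h\tilde A]=-s_x^2+O(n^{-1}). \tag{19}$$

This gains in the direction $x$ at a cost of order $1/n$ in every direction. The other two kinds will pay that cost.

*Second kind: correlation with the denominator.* Take $\zeta=n^{-1}\sum_{k\in U_a}\phi_k$. Then $E[\zeta\xi_l]=n^{-1}\mathbf 1\{l\in U_a\}$. Hence

$$E[\zeta A]=E[\zeta\Xi]=E[\zeta\delta_{1-a}]=0,\qquad E[\zeta\delta_a]=1/n.$$

By (18), $E[h\tilde A]=n^{-1}y^\top Ny$ plus a negligible term, where

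$$N_{uk}=x_u\big\{nE[\zeta\xi_u\xi_k]+(1+\mathbf 1\{k\notin U_a\})E[\xi_u\xi_k]\big\}.$$

These entries are bounded and vanish beyond a bounded distance. We have $\xi_u^2=(w_u-2)\xi_u+w_u-1$. For conflicting cells, $\xi_u\xi_k=-1-\xi_u-\xi_k$. Therefore

$$N_{uu}=x_u(2w_u-3),\qquad N_{uk}=-3x_u\ \text{ if $u,k$ conflict}. \tag{20}$$

Adding one perturbation for each arm gives (20) for any bounded contrast $x$.

*Third kind: local corrections.* Take $f_u=\psi_u/n$, where $\psi_u$ is local. Suppose the numbers $\tilde g_u=E[\psi_u\mid I_u=1]$ form a contrast. Then $\chi_u=(1+\xi_u)\psi_u-\tilde g_u$ is local with mean zero, and

$$h=\frac1n\sum_a\Big\{\omega_a\sum_{u\in U_a}(\tilde g_u+\chi_u)y_u-\frac{A_a}{n}\sum_{u\in U_a}\chi_u\Big\}.$$

So $E[h^2]=O(n^{-1})$. By (16) and (17), $E[h\tilde A]=n^{-1}y^\top N'y$ plus a negligible term, where $N'_{uk}=E[\psi_u\xi_k\mid I_u=1]$. In particular,

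$$N'_{uu}=\tilde g_u(w_u-1),\qquad N'_{uk}=-\tilde g_u\ \text{ if $u,k$ conflict}. \tag{21}$$

For a free pair $\{u,k\}$ at bounded distance, we can change $N'_{uk}+N'_{ku}$ by any bounded amount. This can be done without changing $\tilde g$ or any other entry of $N'+N'^\top$. If the unit of $k$ can take a condition outside $\{d_1,d_0\}$ given $I_u=1$, we add a multiple of the corresponding move to $\psi_u$.

By Appendix B.2, the only exception is the additive interference effect with $u=(i,(0,0))$ and $k$ a cell of a neighbor $j$. If $k=(j,(0,1))$, exchange the roles of $u$ and $k$. If $k=(j,(0,0))$, use the move between $(0,0)$ and $(0,1)$ at $j$. Its effect on the pair $\{u,(j,(0,1))\}$ is then cancelled by the previous construction.

### C.4. Completion of the proof

With $g$, $b$ and $\gamma_a$ from (13), define

$$x_u=g_u-\tfrac12\pi_u(2g_u-b_u-\gamma_a),\qquad u\in U_a.$$

By the definition of $\gamma_a$, this is a bounded contrast. Let $h_1$ be the sum of the perturbation of the second kind for $x$ and one of the third kind with $\tilde g=g-3x$.

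For the latter, start from $\psi_u=\tilde g_u$. The matrix $M=N+N'$ then has bounded entries that vanish beyond a bounded distance. Add moves so that $M+M^\top$ vanishes on all free pairs. Each $\psi_u$ remains local. By (20) and (21),

$$2M_{uu}=2w_u(g_u-x_u)-2g_u=-b_u-\gamma_a,\qquad M_{uk}+M_{ku}=-(g_u+g_k)\ \text{ if $u,k$ conflict}.$$

The off-diagonal entries in row $u$ of $M+M^\top$ have absolute values summing to $b_u$. By diagonal dominance, $2y^\top My\le-\gamma'$. Hence

$$2E[h_1\tilde A]\le-\gamma'/n+\text{negligible}.$$

Collect $x$, the covariates $x_1,\dots,x_m$, and the vectors in this negligible term. Split each into its two arms and center each part. Since $y\in V^\perp$, centering does not change inner products with $y$. Call the resulting family $\mathcal X$, and put $\sigma^2=\sum_{x'\in\mathcal X}s_{x'}^2$.

Let $h_2$ be the sum of the perturbations of the first kind over $\mathcal X$. By (19), $E[h_2\tilde A]\le-\sigma^2+C_1/n$ for some $C_1\ge1$. Take $h=h_1+\tau h_2$ with $\tau=\gamma'/(4C_1)$. For $n\ge n_0$,

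$$2E[h\tilde A]\le-\frac{\gamma'}{2n}-2\tau\sigma^2+\frac{C}{\sqrt n}\Big(\frac1n+\sigma^2\Big)\le-c_1\Big(\frac1n+\sigma^2\Big).$$

Also $E[h^2]\le C(n^{-1}+\sigma^2)$. Choose a small constant $\eta$ in (15), and rescale to general $y$. We obtain

$$\mathrm{MSE}(\hat\theta_\eta)\le\mathrm{MSE}(\hat\theta_J)-\frac{c_2}{n^3}\Big\{\|\Pi y\|^2+\sum_j(x_j\cdot y)^2\Big\}.$$

Proposition 3.1 uses the first term in braces to make the estimator admissible. It gives an estimator $\tilde\theta$ with

$$\mathrm{MSE}(\tilde\theta)\le\mathrm{MSE}(\hat\theta_J)-\frac{c_2}{n^3}\sum_j(x_j\cdot y)^2. \tag{22}$$

It remains to bound the MSE of $\hat\theta_J$. Let $y$ again be a contrast of norm one. If $\omega_1,\omega_0\ge1/2$, then $|\hat\theta_J-\theta|\le2(|A_1|+|A_0|)/n$. The complementary event has probability $O(n^{-2})$, by the fourth moments of $\delta_1$ and $\delta_0$. On all of $\Omega$, the error is at most two. Thus $P(\Omega)\ge1/2$ for large $n$, and in general

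$$\mathrm{MSE}(\hat\theta_J)\le C\|\Pi y\|^2/n^2.$$

Together with (22), this gives (4). ∎
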